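# Control amplitude required for measurement error-to-state stability under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital control law $U(y,T)$ may depend on the sampling period $T$ as well as on the measured state $y$. We ask how fast such a law must grow as $T\to0$ in order to make a control-affine plant semiglobally practically input-to-state stable with respect to measurement errors, under varying sampling rate. We obtain two main results. (a) For every globally asymptotically controllable plant, a memoryless law of order $1/T$ tolerates small errors whose size does not depend on the sampling periods. For homogeneous plants with complete input vector fields, the errors need not be small. (b) If the drift is $C^1$ and the input vector fields are Killing fields of some Riemannian metric, there is a gap: whenever a law of order $o(1/T)$ succeeds, a smooth control Lyapunov function exists and arbitrarily slow growth suffices. For the nonholonomic integrator, the required order is therefore exactly $1/T$. Without the Killing assumption the gap can fail. We give an analytic planar plant for which tolerating errors of every size requires exactly the order $T^{-2/3}$.

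## I. Introduction

A controller that knows the current sampling period can use it when computing the control action. This possibility is built into the theory of nonlinear design based on discrete-time models [2]. Within that theory, Vallarella and Haimovich [1] introduced semiglobal practical input-to-state stability under varying sampling rate (SP-ISS-VSR), with the state measurement error as the input. The property is demanding because the sampling periods may be arbitrarily small while the errors keep a fixed size.

The definition in [1] places no bound on the control law. However, the consistency test of [1, Lemma 2.10] requires the law to stay locally bounded as $T\to0$, and so do the later results on Runge–Kutta models [3] and continuous-time limits [4]. These works and the Lyapunov characterizations in [5] analyze a given closed loop. They do not address how large a law has to be for a given plant.

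Related results exist for feedback that does not depend on the sampling period. Every globally asymptotically controllable (GAC) plant can be stabilized by such a feedback under sample and hold [6]. The measurement errors known to be tolerable in this generality are proportional to the *smallest* sampling period [7]–[9]. Ledyaev and Sontag [10] showed that robustness to small measurement errors and disturbances under arbitrarily fast sampling requires a smooth control Lyapunov function (CLF). This excludes the plants that violate Brockett's condition [11].

The obstruction can be avoided by giving the controller an internal state, as in hybrid feedback [12]. Designs that depend on the sampling period are also known for particular plants. For the nonholonomic integrator, these include a dead-beat law [13] and controls that oscillate within each sampling interval [14].

The objective of this paper is to determine the growth, as $T\to0$, that a memoryless law under zero-order hold needs in order to tolerate measurement errors. For control-affine plants, we prove the following.

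- Growth of order $1/T$ suffices for every GAC plant if the errors are small, with an error bound that does not depend on the sampling periods. If the plant is also homogeneous with complete input fields, full SP-ISS-VSR is achieved.
- Suppose that the drift is $C^1$ and that the input fields are Killing fields, as happens when they are constant or left-invariant. If a law of order $o(1/T)$ succeeds, then a smooth CLF exists and laws of arbitrarily slow growth succeed as well.
- For smooth plants of the latter class that violate Brockett's condition with unrestricted controls, no law of order $T^{-q}$ with $q<1$ succeeds, even under uniform sampling.
- Every exponent $q\in(0,1)$ is the optimal one for SP-ISS-VSR of some planar plant with continuous vector fields. For $q=2/3$ the plant is analytic.

The first result removes the coupling between error size and sampling period in [7]–[9] without adding controller states. The second is our main technical result. It extends the obstruction of [10] up to the order at which the obstruction disappears. The difficulty is that, for unbounded laws, the sampled solutions need not converge to solutions of a differential inclusion. Amplitudes of order $T^{-1/2}$ can already produce motion along Lie brackets at unit speed.

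Section II states the problem and the auxiliary lemmas. Section III contains the main results, Section IV the examples, and Section V the conclusions. The lemmas that are not quoted from the literature are proved in the Appendix.

**Notation:** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We write $\mathbb R^n_*:=\mathbb R^n\setminus\{0\}$, $s_+:=\max\{s,0\}$ and $L_XV:=\nabla V\cdot X$. The closed Euclidean ball is $B(x,r)$, and $B_r:=B(0,r)$. Smooth means $C^\infty$. A *candidate* is a continuous, positive definite and radially unbounded function on $\mathbb R^n$. A vector is *lexicographically negative* if it is nonzero and its first nonzero entry is negative. A maximum over an empty index set is zero.

## II. Preliminaries

### A. Problem statement

We consider the plant
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f(0)=0$ and both $f$ and the columns $g_1,\dots,g_m$ of $G$ are locally Lipschitz. We set $g_0:=f$ and denote the flow of $g_i$ by $\phi_i^s$.

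The exact discrete-time model $F(x,u,T)$ is the state reached from $x$ in time $T$ under the constant control $u$. A *law* is any function $U:\mathbb R^n\times(0,\infty)\to\mathbb R^m$. With sampling periods $T_k$ and measurement errors $e_k$, it produces the closed loop
$$x_{k+1}=F\big(x_k,U(x_k+e_k,T_k),T_k\big)=:\bar F(x_k,e_k,T_k).\tag{2}$$
We write $t_k:=\sum_{i<k}T_i$. The quantity of interest is the amplitude
$$A_U(M,T):=\sup_{|y|\le M}|U(y,T)|.$$

### B. Stability properties

**Definition 2.1.** The law $U$ *achieves SP-ISS-VSR* [1] if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. For all $M,E,R>0$ there is $T^\star>0$ such that the solutions of (2) with $|x_0|\le M$, $|e_i|\le E$ and $T_i\in(0,T^\star)$ exist and satisfy
$$|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\max_{i<k}|e_i|\Big)+R,\qquad k\ge0.\tag{3}$$
It achieves SP-ISS-VSR *for small errors* if, for every $M>0$, this holds for some $E=E(M)>0$ and all $R>0$. Either property is said to hold *under uniform sampling* if (3) is required only for constant sequences $\{T_i\}$.

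Note that $E(M)$ depends neither on $R$ nor on the sampling periods. Taking $k=0$ in (3) gives $\beta(s,0)\ge s$.

**Definition 2.2.** A *margin* is a continuous function $\mu:\mathbb R^n_*\to(0,\infty)$ with $\mu(y)\le|y|/2$. It is *large* if $\mu(y)\to\infty$ as $|y|\to\infty$.

Any positive function that is bounded away from zero on compact subsets of $\mathbb R^n_*$ majorizes a margin. If the function tends to infinity with $|y|$, the margin can be taken large.

The next lemma is a variant of [1, Theorem 3.2]. Interpreting $|\bar F|$ as $\infty$ where $\bar F$ is undefined, let
$$\sigma(d):=\limsup_{T\to0}\ \sup_{|x|,|e|\le d}|\bar F(x,e,T)|.$$

**Lemma 2.3.** Suppose that

i) $\sigma(d)\to0$ as $d\to0$;

ii) there are a candidate $V$ and a margin $\mu$ such that, for each compact $\mathcal C\subset\mathbb R^n_*$, there exist $c,\bar T>0$ with
$$V\big(F(x,U(y,T),T)\big)\le V(x)-cT$$
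whenever $y\in\mathcal C$, $|x-y|\le\mu(y)$ and $0<T<\bar T$.

Then $U$ achieves SP-ISS-VSR for small errors. If in addition $\mu$ is large and $\sigma$ is finite everywhere, then $U$ achieves SP-ISS-VSR.

### C. Controllability and homogeneity

The plant is *GAC* if there are $\beta_0\in\mathcal{KL}$ and a nondecreasing function $\bar u$ such that every $x_0$ admits a measurable control, bounded by $\bar u(|x_0|)$, whose trajectory satisfies $|x(t)|\le\beta_0(|x_0|,t)$ for all $t\ge0$. We use Rifford's theorem on semiconcave CLFs [15] in the form given in [9, Lemmas 2.7 and 2.8]. Here $\partial_L$ is the limiting subdifferential.

**Lemma 2.4 ([9], [15]).** If (1) is GAC, there is a candidate $V_0$, locally Lipschitz on $\mathbb R^n_*$, such that for all $z\ne0$ and $\zeta\in\partial_LV_0(z)$,
$$\inf_u\langle\zeta,f(z)+G(z)u\rangle\le-V_0(z),\tag{4}$$
$$V_0(x)\le V_0(z)+\langle\zeta,x-z\rangle+O(|x-z|^2)\quad\text{as }x\to z.\tag{5}$$

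A *smooth CLF* is a candidate $V$ that is smooth on $\mathbb R^n_*$ and satisfies $\inf_uL_{f+Gu}V(x)<0$ for all $x\ne0$.

The plant is *homogeneous* if there are a diagonal matrix $\Delta$, with diagonal entries greater than one, and numbers $\lambda_0,\dots,\lambda_m>0$ such that $g_i(\Delta x)=\lambda_i\Delta g_i(x)$ for $i=0,\dots,m$. This includes weighted homogeneity, with possibly different degrees for the different fields.

### D. Plants with Killing input fields

**Assumption K.** The drift $f$ is $C^1$. The fields $g_1,\dots,g_m$ are smooth and are Killing fields of one smooth Riemannian metric on $\mathbb R^n$, that is, their local flows preserve that metric.

Assumption K imposes no structure on the drift. The condition on the input fields holds when $G$ is constant. It also holds when the $g_i$ are left-invariant for a Lie group structure on $\mathbb R^n$, since their flows then preserve any right-invariant metric.

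Under Assumption K, spatial integrals and divergences refer to the Riemannian volume. Let $Q(x,x')$ be the squared Riemannian distance. For a vector field $X$, set
$$\hat XQ:=\partial_xQ\,X(x)+\partial_{x'}Q\,X(x').$$
Near the diagonal, $Q=(x-x')^\top P(x,x')(x-x')$ with $P$ smooth and positive definite. Hence, for $x,x'$ in a compact set and close enough to each other, there is a constant $\ell$ such that
$$\hat g_iQ=0,\qquad \operatorname{div}g_i=0\quad(1\le i\le m),\qquad|\hat fQ|\le\ell Q.\tag{6}$$
Thus nearby trajectories driven by the same control separate at a rate that does not depend on the size of the control.

The next lemma uses this fact in the classical converse Lyapunov construction by a supremum over solutions (cf. [16]).

**Lemma 2.5.** Let Assumption K hold and let $U$ achieve SP-ISS-VSR for small errors. Given $r>0$, set $b:=3\beta(4r,0)\ge12r$. There exist $E,c,\epsilon>0$ and a Lipschitz function $W:B_{4b}\to[0,\infty)$ such that

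a) $W(x)\ge|x|-r$, $\ W\le b$ on $B_{4r}$, and $W(x)=0$ if $\beta(|x|,0)\le r/2$;

b) if $|x|\le4b-r$, $W(x)\ge r/4$, $|y-x|\le E$ and $T(1+|U(y,T)|)\le\epsilon$, then the trajectory from $x$ under the control $U(y,T)$ stays in $B_{4b}$ up to time $T$, and
$$W\big(F(x,U(y,T),T)\big)\le W(x)-cT.$$

If $U$ achieves SP-ISS-VSR, one can take $E=\gamma^{-1}(r/4)/2$. If the hypothesis holds only under uniform sampling, then for each small $T$ there is a function $W$ satisfying a) and b) for that $T$, with $E,c,\epsilon$ and the Lipschitz constant independent of $T$.

We smooth $W$ with a kernel adapted to the metric. Let $\eta(s):=e^{-1/(1-s)}$ for $s<1$ and $\eta(s):=0$ otherwise. For small $\delta>0$, define
$$\kappa_x(x'):=\frac{\eta(Q(x,x')/\delta^2)}{Z(x)},\qquad\tilde W(x):=\int\kappa_xW,$$
where $Z(x)$ is chosen so that $\int\kappa_x=1$. The kernel $\kappa_x$ is positive exactly on the open set $O_x:=\{x':Q(x,x')<\delta^2\}$. The following is a version of Friedrichs' commutator lemma.

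**Lemma 2.6.** For small $\delta$, the function $\tilde W$ is smooth near $B_{3b}$. For $x\in B_{3b}$ and $1\le i\le m$,
$$L_{g_i}\tilde W(x)=\int\kappa_xL_{g_i}W,\qquad\Big|L_f\tilde W(x)-\int\kappa_xL_fW\Big|\le C\delta,\tag{7}$$
where $C$ is independent of $\delta$ and depends on $W$ only through its Lipschitz constant.

We fix $\delta$ so small that $C\delta\le c/2$ and that, for every $x\in B_{3b}$, the set $O_x$ lies in $B(x,\min\{r,E/2\})$ and $W$ oscillates by at most $r/4$ on $O_x$. Then $|\tilde W-W|\le r/4$. Define the compact set
$$\mathcal A:=\{x\in B_{3b}:r/2\le\tilde W(x)\le2b\}.$$
By Lemma 2.5a), for $x\in B_{3b}$,
$$\begin{aligned}
&\tilde W(x)<r/2\ \text{ if }\beta(|x|,0)\le r/2,&\qquad&\tilde W(x)>r/2\ \text{ if }|x|\ge2r,\\
&\tilde W(x)<2b\ \text{ if }|x|\le4r,&&\tilde W(x)>2b\ \text{ if }|x|=3b.
\end{aligned}\tag{8}$$

We will use Lemma 2.5b) in integrated form. Let $x\in\mathcal A$, $|y-x|\le E/2$, $u=U(y,T)$ and $T(1+|u|)\le\epsilon$. Then b) applies at every point of $O_x$. For a continuous $\varphi$ vanishing outside $O_x$, let $S\varphi$ be the average over $t\in[0,T]$ of the density obtained by transporting $\varphi$ with the map $F(\cdot,u,t)$. Then
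$$\int(S\varphi)\,L_{f+Gu}W\le-c\int\varphi\qquad\text{whenever }\varphi\ge0.\tag{9}$$
Indeed, by the theorems of Rademacher and Fubini, the increment of $W$ along almost every trajectory is the time integral of $L_{f+Gu}W$. Multiplying b) by $\varphi/T$, integrating and changing variables gives (9).

## III. Main Results

Our first result shows that growth of order $1/T$ is sufficient.

**Theorem 3.1.** Suppose that (1) is GAC.

a) For every $\varepsilon>0$ there is $K:\mathbb R^n\to\mathbb R^m$ with $|K|\le\varepsilon$ such that $U(y,T)=K(y)/T$ achieves SP-ISS-VSR for small errors.

b) If (1) is homogeneous and $g_1,\dots,g_m$ are complete, there is a locally bounded $K$ such that $U(y,T)=K(y)/T$ achieves SP-ISS-VSR.

*Proof:* We say that a continuous function $V$ has the *descent property* if at each $z\ne0$ at least one of the following holds.

- **(J)** For some $i\in\{1,\dots,m\}$, there are values of $s$ arbitrarily close to zero with $V(\phi_i^s(z))<V(z)$.
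- **(D)** There are $c,\bar T>0$ such that $V(\phi_0^T(x))\le V(x)-cT$ for all $x$ near $z$ and all $0<T<\bar T$.

**Claim 1.** The function $V_0$ of Lemma 2.4 has the descent property.

*Proof of Claim 1:* Suppose that (J) fails at $z$, and let $\zeta\in\partial_LV_0(z)$. By (5), for $i\ge1$ and small $s$ of either sign,
$$0\le V_0(\phi_i^s(z))-V_0(z)\le s\langle\zeta,g_i(z)\rangle+o(s).$$
Hence $\langle\zeta,g_i(z)\rangle=0$, and (4) gives $\langle\zeta,f(z)\rangle\le-V_0(z)$. This inequality extends to the convex hull of $\partial_LV_0(z)$, which is the Clarke gradient. By upper semicontinuity, $\langle\zeta,f(x)\rangle\le-V_0(z)/2$ for all $x$ near $z$ and all $\zeta$ in the Clarke gradient at $x$. Integration along the flow of $f$ gives (D). ∘

Let $V$ be any candidate with the descent property, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. For $v=s\mathbf e_i$ and a compact $\mathcal C\subset\mathbb R^n_*$, call the pair $(v,\mathcal C)$ *good* if there are $c,\bar T>0$ with
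$$V\big(F(x,v/T,T)\big)\le V(x)-cT,\qquad x\in\mathcal C,\ 0<T<\bar T.$$
The point $F(x,s\mathbf e_i/T,T)$ is the time-one solution of $\dot\xi=sg_i(\xi)+Tf(\xi)$ from $x$. Therefore
$$F(x,s\mathbf e_i/T,T)\to\phi_i^s(x)\quad\text{as }T\to0,\tag{10}$$
uniformly for $(x,s)$ in compact subsets of the domain of the flow.

It follows that each $z\ne0$ has a good pair $(v_z,B(z,2\delta_z))$ with $|v_z|\le\min\{\varepsilon,|z|\}$ and $0<\delta_z\le|z|/4$. In case (D), take $v_z=0$. In case (J), take $v_z=s\mathbf e_i$. Continuity and (10) then give a fixed positive decrease of $V$ near $z$ for all small $T$.

Cover each annulus $\{2^j\le|y|\le2^{j+1}\}$, $j\in\mathbb Z$, by finitely many balls $B(z,\delta_z)$ centered in it. The resulting cover of $\mathbb R^n_*$ is locally finite. For each $y\ne0$, select one of these balls containing $y$, and set $K_0(y):=v_z$ and $\delta_0(y):=\delta_z$. Set $K_0(0):=0$.

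Since $B(y,\delta_0(y))\subset B(z,2\delta_z)$, the law $K_0(y)/T$ satisfies condition ii) of Lemma 2.3 with any margin $\mu\le\delta_0$. Since $|K_0(y)|\le2|y|$, condition i) follows from (10). Taking $V=V_0$ and $K=K_0$ proves a).

**Claim 2.** If (1) is homogeneous, there is a candidate $V$ with the descent property such that $V(\Delta x)=2V(x)$.

*Proof of Claim 2:* Let $\Omega:=\{x:|\Delta^{-1}x|\le1\le|x|\}$. This set is compact, and each compact subset of $\mathbb R^n_*$ is covered by finitely many of the sets $\Delta^j\Omega$, $j\in\mathbb Z$. Since $V_0$ is radially unbounded, there is a $C^1$ function $\psi:[0,\infty)\to[1,\infty)$ with $\psi'>0$ such that $\psi(V_0(\Delta^jx))\ge4^j$ for $x\in\Omega$ and $j\ge0$. Define $V(0):=0$ and
$$V(x):=\min_{j\in\mathbb Z}\,2^{-j}\psi\big(V_0(\Delta^jx)\big),\qquad x\ne0.$$
On $\Omega$, the $j$th term is at least $2^{|j|}$. Thus $V$ is locally a minimum of finitely many terms. Shifting the index gives $V(\Delta x)=2V(x)$, so $V$ is a candidate.

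Each term has the descent property, because $\psi'>0$ and $\phi_i^s(\Delta x)=\Delta\phi_i^{\lambda_is}(x)$. If some term that attains the minimum at $z$ satisfies (J), so does $V$. Otherwise all such terms satisfy (D). Only these terms can attain the minimum near $z$, so $V$ satisfies (D). ∘

To prove b), construct $K_0$ and $\delta_0$ from the function $V$ of Claim 2, with $\varepsilon=1$. Let $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Homogeneity gives
$$F(\Delta x,\Lambda^{-1}v/T,T)=\Delta F\big(x,v/(\lambda_0T),\lambda_0T\big).$$
Hence $(\Lambda^{-1}v,\Delta\mathcal C)$ is good whenever $(v,\mathcal C)$ is good.

For $|y|<1$, set $K:=K_0$ and $\delta_1:=\delta_0$. For $|y|\ge1$, write $y=\Delta^jy'$ with $y'\in\Omega$ and $j\ge0$, and set
$$K(y):=\Lambda^{-j}K_0(y'),\qquad\delta_1(y):=\vartheta^j\delta_0(y'),$$
where $\vartheta>1$ is the smallest diagonal entry of $\Delta$. Then $B(y,\delta_1(y))\subset\Delta^jB(y',\delta_0(y'))$, and $\delta_1(y)\to\infty$ as $|y|\to\infty$. Each compact subset of $\mathbb R^n_*$ involves only finitely many good pairs, so condition ii) of Lemma 2.3 holds with a large margin.

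Condition i) holds as before. Finally, $K$ is locally bounded and the input fields are complete, so $\sigma$ is finite by (10). ∎

The convergence in (10) holds along the whole sampling interval. The large control values therefore do not cause intersample peaking of the state.

The next theorem is our main technical result. It shows that, under Assumption K, nothing is gained between arbitrarily slow growth and growth of order $1/T$.

**Theorem 3.2.** Under Assumption K, the following are equivalent.

i) Some law $U$ achieves SP-ISS-VSR and satisfies $\liminf_{T\to0}T|U(y,T)|=0$ for all $y$ in a dense set $\mathcal D\subset\mathbb R^n$.

ii) There are a candidate $V$ that is smooth on $\mathbb R^n_*$, a smooth feedback $u_c:\mathbb R^n_*\to\mathbb R^m$, and a large margin $\mu$ such that
$$\nabla V(x)\cdot\big(f(x)+G(x)u_c(y)\big)<0\quad\text{whenever }y\ne0,\ |x-y|\le\mu(y).\tag{11}$$

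iii) For every positive function $a$ with $a(T)\to\infty$ as $T\to0$, some law with $|U(y,T)|\le a(T)$ for all $y$ and $T$ achieves SP-ISS-VSR.

The equivalence also holds if "for small errors" is added in i) and iii) and "large" is deleted in ii). In that case, ii) is equivalent to the existence of a smooth CLF.

*Proof:* We treat both versions together. Taking $a(T)=T^{-1/2}$ shows that iii) implies i).

*ii) ⇒ iii).* Set $U(y,T):=u_c(y)$ if $y\ne0$ and $|u_c(y)|\le\min\{a(T),T^{-1/2}\}$, and $U(y,T):=0$ otherwise. Since $T|U|\le T^{1/2}$, we have $\sigma(d)=d$. On each compact subset of $\mathbb R^n_*$, we have $U=u_c$ for small $T$. By compactness, (11) then gives condition ii) of Lemma 2.3, and that lemma gives iii).

*i) ⇒ ii).* For each $r=2^j$, $j\in\mathbb Z$, let $W_r,\tilde W_r,\mathcal A_r,b_r,E_r$ be as in Section II-D. Choose a smooth function $\theta_r$ that equals $0$ on $(-\infty,r/2]$, equals $1$ on $[2b_r,\infty)$, and has positive derivative in between. Let $V_r:=\theta_r\circ\tilde W_r$ on $B_{3b_r}$ and $V_r:=1$ elsewhere.

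By (8), $V_r$ is smooth. It vanishes where $\beta(|x|,0)\le r/2$ and equals one where $|x|\ge9\beta(4r,0)$. Moreover, $\theta_r'(\tilde W_r(x))>0$ for $2r\le|x|\le4r$. Consequently, the family $\{\mathcal A_r\}$ is locally finite in $\mathbb R^n_*$, and
$$V:=\sum_r rV_r$$
is a candidate that is smooth on $\mathbb R^n_*$. For $x\ne0$,
$$\nabla V(x)=\sum_{r:\,x\in\mathcal A_r}r\,\theta_r'(\tilde W_r(x))\,\nabla\tilde W_r(x),\tag{12}$$
where the coefficients are nonnegative and not all zero.

For $y\ne0$, let $\mu_0(y)$ be the minimum of $|y|/2$ and of the numbers $E_r/2$ for which $\mathcal A_r$ meets $B(y,|y|/2)$. By local finiteness, $\mu_0$ is bounded away from zero on compact subsets of $\mathbb R^n_*$. The indices involved satisfy $9\beta(4r,0)\ge|y|/2$. Hence, under SP-ISS-VSR, the choice $E_r=\gamma^{-1}(r/4)/2$ gives $\mu_0(y)\to\infty$ as $|y|\to\infty$.

Fix $y\in\mathcal D\setminus\{0\}$. We will find a single control value that decreases $V$ on the whole ball $B(y,\mu_0(y))$. Choose $T_l\to0$ such that $u_l:=U(y,T_l)$ satisfies $T_lu_l\to0$. After passing to a subsequence, we can write
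$$u_l=\sum_{j=1}^pN_{j,l}\,d_j+w_l,\qquad N_{j,l}\to+\infty,\quad\frac{N_{j+1,l}}{N_{j,l}}\to0\ \ (j<p),\quad w_l\to w,\tag{13}$$
with $0\le p\le m$ and orthonormal $d_1,\dots,d_p\in\mathbb R^m$. Indeed, if $u_l$ has a bounded subsequence, take $p=0$. Otherwise, let $d_1$ be a subsequential limit of $u_l/|u_l|$ and set $N_{1,l}:=\langle u_l,d_1\rangle$. The remainder is $o(N_{1,l})$ and orthogonal to $d_1$, and we repeat the argument on it.

For a differentiable function $\Phi$, define
$$\mathbf h[\Phi]:=\big(L_{Gd_1}\Phi,\dots,L_{Gd_p}\Phi,\ L_{f+Gw}\Phi\big).$$

**Claim 3.** The vector $\mathbf h[V](x)$ is lexicographically negative for every $x\in B(y,\mu_0(y))$.

*Proof of Claim 3:* Positive combinations preserve lexicographic negativity. By (12), it suffices to prove the assertion for $\mathbf h[\tilde W_r](x)$ when $x\in\mathcal A_r$. We drop the index $r$. Since $|y-x|\le E/2$, inequality (9) applies to $(u_l,T_l)$ for large $l$. Denote the corresponding averaging operator by $S_l$.

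Let $\varphi\ge0$ be continuous with compact support in $O_x$. The fields $T_l(f+Gu_l)$ tend to zero in $C^1$ on compact sets. Hence $S_l\varphi\to\varphi$ uniformly, and for large $l$ the supports lie in a fixed compact subset of $O_x$.

Suppose first that some $L_{Gd_j}W$ is not zero almost everywhere on $O_x$, and take the smallest such $j$. By (13),
$$N_{j,l}^{-1}L_{f+Gu_l}W\to L_{Gd_j}W\quad\text{in }L^\infty(O_x).$$
Dividing (9) by $N_{j,l}$ and passing to the limit gives $\int\varphi L_{Gd_j}W\le0$. Since $\varphi$ is arbitrary, $L_{Gd_j}W\le0$ almost everywhere on $O_x$. The kernel $\kappa_x$ is positive on all of $O_x$. Thus (7) shows that the $j$th entry of $\mathbf h[\tilde W](x)$ is negative and that the preceding entries vanish.

Suppose next that every $L_{Gd_j}W$ vanishes almost everywhere on $O_x$. Then $L_{f+Gu_l}W\to L_{f+Gw}W$ in $L^\infty(O_x)$, and (9) gives $L_{f+Gw}W\le-c$ almost everywhere there. By (7), the first $p$ entries of $\mathbf h[\tilde W](x)$ vanish and the last is at most $-c/2$. ∘

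**Claim 4.** There is $u_y\in\mathbb R^m$ such that $L_{f+Gu_y}V<0$ on $B(y,\mu_0(y))$.

*Proof of Claim 4:* For $0\le j\le p$, let $\mathcal C_j$ be the compact subset of the ball on which the first $j$ entries of $\mathbf h[V]$ vanish. By Claim 3, $L_{f+Gw}V<0$ on $\mathcal C_p$.

Suppose that $L_{f+Gu}V<0$ on $\mathcal C_j$ for some $u$ and some $j\ge1$. By Claim 3, $L_{Gd_j}V\le0$ on $\mathcal C_{j-1}$. This inequality is strict on the compact set $\mathcal C_{j-1}\cap\{L_{f+Gu}V\ge0\}$, because that set does not meet $\mathcal C_j$. Hence $L_{f+G(u+Nd_j)}V<0$ on $\mathcal C_{j-1}$ for large $N$. Downward induction reaches $\mathcal C_0$, which is the whole ball. ∘

The open balls with centers $z\in\mathcal D\setminus\{0\}$ and radii $\mu_0(z)/2$ cover $\mathbb R^n_*$. Let $\{\psi_z\}$ be a locally finite smooth partition of unity subordinate to this cover, and set $u_c:=\sum_z\psi_zu_z$. Choose a margin with
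$$\mu(y)\le\tfrac12\inf\{\mu_0(z):|y|/2\le|z|\le2|y|\}.$$
Under SP-ISS-VSR it can be taken large.

If $\psi_z(y)>0$, then $|y-z|<\mu_0(z)/2\le|z|/4$. Therefore $\mu(y)\le\mu_0(z)/2$ and $B(y,\mu(y))\subset B(z,\mu_0(z))$. Since (1) is affine in $u$, Claim 4 gives (11).

It remains to prove the last assertion. Taking $x=y$ in (11) shows that $V$ is a smooth CLF. Conversely, given a smooth CLF, Artstein's partition-of-unity argument [17] yields a smooth $u_c$ on $\mathbb R^n_*$ that satisfies (11) for $x=y$. By continuity, (11) then holds for some margin. ∎

Theorems 3.1 and 3.2 together give the following dichotomy.

**Corollary 3.3.** Let (1) be GAC and satisfy Assumption K. For SP-ISS-VSR for small errors, exactly one of the following holds.

a) A smooth CLF exists, and the property is achieved by laws whose amplitude grows arbitrarily slowly.

b) No smooth CLF exists. A law of the form $K(y)/T$ achieves the property, and every law that achieves it satisfies
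$$\liminf_{T\to0}T|U(y,T)|>0$$
for all $y$ in some nonempty open set.

If (1) is also homogeneous with complete input fields, the same dichotomy holds for SP-ISS-VSR, with condition ii) of Theorem 3.2 in place of the existence of a smooth CLF.

The proof of Theorem 3.2 uses the varying sampling rate to obtain one function $W$ for all periods. The next result shows that, for plants violating Brockett's condition, the exponent one cannot be lowered by sampling uniformly.

**Theorem 3.4.** Let Assumption K hold with $f$ smooth. Suppose that $U$ achieves the small-error property under uniform sampling and that, for some $M>0$ and $q\in[0,1)$,
$$\liminf_{T\to0}T^qA_U(M,T)<\infty.$$
Then, for every $\varrho>0$, the set $\{f(x)+G(x)u:|x|\le\varrho,\ u\in\mathbb R^m\}$ is a neighborhood of the origin.

*Proof:* Choose $r$ such that $3b\le\min\{M,\varrho\}$. Let $T\to0$ along a sequence on which $T^qA_U(M,T)$ is bounded, and set $h:=T^{1-q}$. For each such $T$, take $W$, $\tilde W$ and $\mathcal A$ from the uniform-sampling version of Section II-D. The constants $c,\epsilon,\delta$ and the Lipschitz constant of $W$ do not depend on $T$. The estimates below are uniform in $T$ and in $x\in\mathcal A$.

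Fix $x\in\mathcal A$ and set $X:=f+GU(x,T)$, with the control value frozen. We approximately invert the operator $S$ in (9) by the Euler–Maclaurin expansion. Let $D\varphi:=-T\operatorname{div}(\varphi X)$. The coefficients of $D$ and their derivatives of any fixed order are $O(h)$. Choose an integer $N$ with $N(1-q)>q$. Taylor's formula for the transported density gives, for smooth $\varphi$,
$$S\varphi=\sum_{j<N}\frac{D^j\varphi}{(j+1)!}+O\big(\|D^N\varphi\|_\infty\big).$$
Let $\Pi$ be the Taylor polynomial of order $N-1$ of $z/(e^z-1)$, and set $\varphi_0:=\Pi(D)\kappa_x$. Then $\varphi_0$ vanishes outside $O_x$, and
$$\int\varphi_0=1,\qquad S\varphi_0=\kappa_x+O(h^N).$$

We next bound the negative part of $\varphi_0$. On $O_x$, let $\tau:=1-Q(x,\cdot)/\delta^2$. The formula for $\eta$ gives $|D^j\kappa_x|\le C'h^j\tau^{-2j}\kappa_x$ for $j<N$. Where $\tau\ge h^{1/3}$, it follows that $\varphi_0=(1+O(h^{1/3}))\kappa_x\ge0$ for small $T$. Where $\tau<h^{1/3}$, we have $|\varphi_0|=O(\tau^{-2N}e^{-1/\tau})=O(h^N)$.

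Thus $\varphi:=(\varphi_0)_+$ satisfies $\int\varphi\ge1$ and $S\varphi=\kappa_x+O(h^N)$. Since $L_XW=O(T^{-q})$, (7) and (9) with $y=x$ yield
$$L_X\tilde W(x)\le-c/2+O(h^NT^{-q}).$$
By the choice of $N$, the right-hand side is negative for small $T$. Fix such a $T$. A partition of unity gives a smooth $u_c$ with $L_{f+Gu_c}\tilde W<0$ on $\mathcal A$.

We conclude with the usual topological argument [11]. For every sufficiently small $v\in\mathbb R^n$, the field $Y:=f+Gu_c-v$ also satisfies $L_Y\tilde W<0$ on $\mathcal A$. By (8), $\mathcal N:=\{x\in B_{3b}:\tilde W(x)\le2b\}$ is a compact manifold with boundary, and $Y$ points into it. In finite time, the flow of $Y$ carries $\mathcal N$ into $\{\tilde W\le r/2\}\subset B_{2r}\subset\mathcal N$. Hence $\mathcal N$ is contractible. By the Poincaré–Hopf theorem, $Y$ vanishes at some $x\in\mathcal N$, which means that $f(x)+G(x)u_c(x)=v$. ∎

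## IV. Examples

In this section, superscripts in parentheses denote coordinates.

### A. A plant that requires order $1/T$

Consider the nonholonomic integrator
$$\dot x^{(1)}=u^{(1)},\qquad\dot x^{(2)}=u^{(2)},\qquad\dot x^{(3)}=x^{(1)}u^{(2)}-x^{(2)}u^{(1)}.$$
This plant is GAC (see [9, Section 4]). It is homogeneous with $\Delta=\operatorname{diag}(2,2,4)$, and its input fields are complete. By Theorem 3.1b), a memoryless law $K(y)/T$ achieves SP-ISS-VSR, with no restriction on the size of the errors.

Both input flows preserve $dx^{(1)}$, $dx^{(2)}$ and
$$\omega:=dx^{(3)}+x^{(1)}dx^{(2)}-x^{(2)}dx^{(1)}.$$
Assumption K therefore holds with the metric $(dx^{(1)})^2+(dx^{(2)})^2+\omega^2$.

No velocity $(0,0,s)$ with $s\ne0$ is attainable. By Theorem 3.4, no law with amplitude $O(T^{-q})$, $q<1$, achieves even the small-error property under uniform sampling. The plant thus falls under case b) of Corollary 3.3, and the order required under varying sampling rate is exactly $1/T$.

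### B. Plants that require a fractional order

For $p>0$, consider
$$\dot x^{(1)}=u^{(1)},\qquad\dot x^{(2)}=|\sin x^{(1)}|^p\,u^{(2)}.\tag{14}$$
This plant is analytic when $p$ is an even integer. For $p<1$ it is not Lipschitz, but its solutions are unique because it is triangular, and the argument below still applies.

As in Freeman's counterexample [18], the difficulty is that bounded errors hide the fine structure of the plant far from the origin. Here they can hold $x^{(1)}$ near a zero of the sine. However, a sampled relay moves $x^{(1)}$ by a fixed distance in each period, whatever the error is. This motion keeps the second input effective.

**Proposition 4.1.** Let $q:=p/(p+1)$ and $\operatorname{sgn}0:=1$.

a) The law $U(y,T)=-T^{-q}\big(\operatorname{sgn}y^{(1)},\operatorname{sgn}y^{(2)}\big)$ achieves SP-ISS-VSR for (14).

b) Every law that achieves SP-ISS-VSR for (14), even if only under uniform sampling, satisfies $\liminf_{T\to0}T^qA_U(M,T)>0$ for some $M$.

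*Proof:* a) Let $T\le1$ and $h:=T^{1-q}$, so that $h^{p+1}=T$. In one step, $x^{(1)}$ traverses an interval $I$ of length $h$, and $x^{(2)}$ moves by $\int_I|\sin\xi|^pd\xi$. On at least half of $I$, the distance to $\pi\mathbb Z$ is at least $h/4$, and hence $|\sin\xi|\ge h/(2\pi)$. Each coordinate therefore moves by an amount between $cT$ and $h$, where $c:=(2\pi)^{-p}/2$.

Let $s:=\max_{i<k}|e_i|$. A coordinate whose absolute value exceeds $s$ moves towards zero. For $T^\star\le1$, induction gives
$$|x_k^{(j)}|\le\max\big\{|x_0^{(j)}|-ct_k,\ s+(T^\star)^{1-q}\big\},\qquad j=1,2.$$
This implies (3) with $\gamma(s)=\sqrt2\,s$, provided that $\sqrt2\,(T^\star)^{1-q}\le R$.

b) Let $\beta,\gamma$ be as in (3). Set $\varrho:=\gamma(4)+5$ and $M:=\beta(\varrho,0)+1$, and choose $L>0$ with $\beta(M+2,L)\le1$. We apply (3) with initial bound $M+2$, $E=4$ and $R=1$. Write $A:=A_U(M,T)$, and suppose that $T^qA\to0$ along a sequence of periods tending to zero.

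For small $T$, the error-free solutions from $(\pm\varrho,0)$ stay in $B_M$ and eventually enter $B_2$. Consider the first step at which each of them leaves the half-plane $\pm x^{(1)}\ge\varrho$. These two steps show that $U^{(1)}(\cdot,T)$ takes both signs on the annulus $\varrho\le|y|\le M$. The annulus is connected, so it contains points $y^\pm$ with
$$|y^+-y^-|\le1,\qquad U^{(1)}(y^-,T)\le0\le U^{(1)}(y^+,T).$$

Choose $x_0$ with $x_0^{(1)}\in\pi\mathbb Z$ and $|x_0-y^+|\le\pi/2$. Let the measurement be $y^-$ when $x_k^{(1)}>x_0^{(1)}$, and $y^+$ otherwise. Then $|x^{(1)}(t)-x_0^{(1)}|\le AT$ at all times, and
$$|\dot x^{(2)}|\le A(AT)^p=(T^qA)^{p+1}.$$
For small $T$ in the sequence, it follows that $|x(t)-x_0|\le1$ on $[0,L+1]$. The errors used on this interval are at most $2+\pi/2<4$, and we set the later errors to zero.

At a sampling instant in $[L,L+1]$, (3) gives $|x_k|\le\gamma(4)+2=\varrho-3$. On the other hand, $|x_k|\ge\varrho-\pi/2-1>\varrho-3$, which is a contradiction. ∎

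For $p=2$, the plant is analytic and requires exactly the order $T^{-2/3}$. It satisfies condition i) of Theorem 3.2 but not condition iii). The Killing assumption therefore cannot be dropped from that theorem.

## V. Conclusions

We have studied how fast a memoryless sampled-data law must grow, as the sampling period tends to zero, in order to tolerate measurement errors. For GAC control-affine plants, order $1/T$ suffices for small errors. It suffices for errors of any size if the plant is homogeneous with complete input fields. Under Assumption K, a plant that admits a successful law either admits arbitrarily slow growth or requires at least order $1/T$. Without that assumption, fractional orders occur. Under uniform sampling, our lower bound for smooth plants that satisfy Assumption K and violate Brockett's condition excludes every exponent below one. We have not determined whether it extends to all laws of order $o(1/T)$.

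## Appendix

*Proof of Lemma 2.3:* We refer to the two assertions as the small case and the full case. Choose $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$. In the small case, fix $d_0>0$ with $\sigma(2d_0)<\infty$. Choose $\chi,\nu\in\mathcal K_\infty$ with $\nu(s)\le s/2$ such that
$$\chi(d)>\max\{d,\sigma(2d)\},\qquad\nu(2|y|)\le\mu(y).$$
These inequalities are required for $0<d\le d_0$ and $0<|y|\le1$ in the small case, and for all $d>0$ and $y\ne0$ in the full case. Set $\bar\chi:=\alpha_1^{-1}\circ\alpha_2\circ\chi$ and $\gamma:=\bar\chi\circ\nu^{-1}$. For $2^j\le|x|<2^{j+1}$, let $\alpha(x)$ be the constant $c$ that ii) provides for $\{2^{j-1}\le|y|\le2^{j+2}\}$.

Let $M$ be given. In the full case, let $E$ also be given and set $d_0:=\nu^{-1}(E)$. Define
$$\bar M:=\max\{1,\ \alpha_1^{-1}(\alpha_2(M)),\ \bar\chi(d_0)\}.$$
In the small case, choose $0<E\le\nu(d_0)$ such that $E\le\mu(y)$ for $1\le|y|\le2\bar M$. Given $R$, choose $r\in(0,d_0]$ with $\bar\chi(r)\le R$. There is $T^\star>0$ such that, for $T<T^\star$,
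$$|\bar F(x,e,T)|\le\chi(d)\quad\text{if }|x|,|e|\le d,\ \ r\le d\le d_0,\tag{15}$$
$$V(\bar F(x,e,T))\le V(x)-T\alpha(x)\quad\text{if }r\le|x|\le\bar M,\ \ |e|\le\min\{E,\nu(|x|)\}.\tag{16}$$
For (15), use $\sigma(2^{j+1}r)<\chi(2^jr)$ for the finitely many $j\ge0$ with $2^jr\le d_0$. For (16), note that $y=x+e$ satisfies $|x|/2\le|y|\le2|x|$ and $|e|\le\mu(y)$, and apply ii) on finitely many annuli.

Fix $k$, and set $s:=\max_{i<k}|e_i|$ and $d:=\max\{r,\nu^{-1}(s)\}$. At each step $i<k$, use (15) if $|x_i|\le d$ and (16) otherwise. Induction shows that $|x_i|\le\bar M$, and that the solution cannot leave $\{V\le\alpha_2(\chi(d))\}$ once it has entered this set. Hence either
$$|x_k|\le\bar\chi(d)\le\gamma(s)+R,$$
or (16) was used at every step. In the latter case, summing (16) gives $V(x_k)\le\omega(V(x_0),t_k)$, where
$$\omega(a,t):=\sup\Big(\{0\}\cup\Big\{a'\in(0,a]:\ t\inf_{a'\le V\le a}\alpha\le a\Big\}\Big).$$
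The function $\omega$ is at most $a$, is nondecreasing in $a$, and decreases to zero as $t\to\infty$. Therefore $\alpha_1^{-1}(\omega(\alpha_2(\cdot),\cdot))$ has a majorant $\beta\in\mathcal{KL}$. Neither $\beta$ nor $\gamma$ depends on $M$, $E$ or $R$, and (3) follows. ∎

*Proof of Lemma 2.5:* Set $M:=4b$. Choose $E>0$ such that $\gamma(2E)\le r/4$ and $2E$ is an allowed error bound for $M$. Under SP-ISS-VSR, equality can be imposed. Let $T^\star$ correspond to $(M,2E,r/4)$. The solutions concerned satisfy
$$|x_k|\le\beta(|x_0|,t_k)+r/2\le H:=\beta(M,0)+r.\tag{17}$$
Choose $L_0,L>0$ with $\beta(4r,L_0)\le r/2$ and $\beta(M,L)\le r/2$. Choose $\epsilon<\min\{T^\star,L_0\}$ so small that a trajectory starting in $B_H$ under a constant control $u$ moves by at most $r$ up to time $T$, whenever $T(1+|u|)\le\epsilon$.

A *run* from $x\in B_M$ is a finite, possibly empty, sequence $(y_i,T_i)_{i<k}$ such that
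$$T_i(1+|U(y_i,T_i)|)\le\epsilon,\qquad|y_i-x_i|\le2E,$$
where $x_0=x$ and $x_{i+1}=F(x_i,U(y_i,T_i),T_i)$. Every run satisfies (17). Its *value* is
$$e^{t_k/L_0}\Big(|x_k|-r-\frac{2H}{E}\max_{i<k}\big(|y_i-x_i|-E\big)_+\Big).$$
Let $W(x)$ be the supremum of zero and the values of all runs from $x$. By (17), a run with positive value has $t_k\le L$ and $|y_i-x_i|\le3E/2$ for all $i$. In particular, $W$ is finite.

The empty run gives $W(x)\ge|x|-r$. If $|x|\le4r$, a positive value requires $t_k\le L_0$, so $W(x)\le3\beta(4r,0)=b$. If $\beta(|x|,0)\le r/2$, no value is positive. This proves a).

In the situation of b), the successor $x^+$ lies in $B_M$. Placing $(y,T)$ in front of a run from $x^+$ gives a run from $x$ and multiplies the value by $e^{T/L_0}$. Hence $W(x^+)\le e^{-T/L_0}W(x)$. Since $T\le L_0$ and $W(x)\ge r/4$, b) holds with $c=r/(8L_0)$.

To prove the Lipschitz property, take a run from $x$ with positive value and apply the same controls from a nearby $x'\in B_M$. While the two trajectories remain in $B_{H+r}$ and close to each other, (6) gives $\dot Q=\hat fQ\le\ell Q$. Their distance is then at most $C|x-x'|$ up to time $L$, where $C$ does not depend on the run.

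Take $|x-x'|$ so small that $C|x-x'|$ is below both $E/2$ and the distance up to which (6) is valid. Induction on $i$, using (17) and the choice of $\epsilon$, shows that the trajectories do remain in $B_{H+r}$ and close, and that the same sequence is a run from $x'$. The two values differ by at most
$$e^{L/L_0}(1+2H/E)\,C\,|x-x'|.$$
Taking suprema and exchanging $x$ and $x'$ gives a uniform local Lipschitz bound. Since $B_M$ is convex, $W$ is Lipschitz.

Under uniform sampling, allow only runs with $T_i=T$ for all $i$. The argument and the constants are unchanged. ∎

*Proof of Lemma 2.6:* Smoothness follows from that of $Q$ near the diagonal. Fix $x$, and write $\bar w:=\tilde W(x)$ and $\eta_\delta:=\eta(Q/\delta^2)$. We have $\tilde W-\bar w=Z^{-1}\int\eta_\delta\,(W-\bar w)$, and this integral vanishes at $x$. Thus, for any $C^1$ field $X$,
$$L_X\tilde W(x)=\frac1{Z(x)}\int\big(\partial_x\eta_\delta\,X(x)\big)(W-\bar w).$$
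Substitute $\partial_x\eta_\delta\,X(x)=\hat X\eta_\delta-\partial_{x'}\eta_\delta\,X(x')$ and integrate the last term by parts. This gives
$$L_X\tilde W(x)-\int\kappa_xL_XW=\frac1{Z(x)}\int\Big[\eta'(Q/\delta^2)\,\frac{\hat XQ}{\delta^2}+\eta_\delta\operatorname{div}X\Big](W-\bar w).$$
For $X=g_i$ with $i\ge1$, the bracket vanishes by (6). For $X=f$, it vanishes outside $O_x$ and, by (6), is bounded independently of $\delta$. Both $Z(x)$ and the volume of $O_x$ are comparable to $\delta^n$, uniformly on $B_{3b}$. On $O_x$, $|W-\bar w|$ is $O(\delta)$ times the Lipschitz constant of $W$. This proves (7). ∎
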